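# THE LARGEST $L_r$-ERROR OF DATA-BASED HISTOGRAM DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_1,\dots,X_n$ be i.i.d. with a bounded density $f$ on the unit cube of $R^d$. A histogram is built on a partition, chosen after seeing the data, into at most $k$ boxes with sides at least $a$. We ask how large the random part of its integrated $r$-th power error can be, for $r\ge2$. Assume that $na^d\to\infty$, $ka^d\to0$, and that $k$ outgrows every power of $\log n$.

If $k\ge a^{1-d}$, the largest error is almost surely asymptotic to $k/2$ times an explicit quantity, the error in one extreme cube of side $a$. If $\log k=o(\log(1/a))$, the factor is $k/(2d)$. For $r=2$ and $na^d/\log n\to\infty$, the largest error is asymptotic to
$$\|f\|_\infty\,\frac kn\,\log\min\Big\{\frac1a,\frac1{ka^d}\Big\}$$
when $d\le2$, and also over tree partitions in every dimension. For arbitrary partitions with $d\ge3$ and intermediate $k$, we prove this formula only to within a factor 2. One ingredient is that the lattice $\{1,\dots,N\}^d$ has at most $6^{dk}N^{k-1}$ partitions into $k$ boxes.

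*AMS subject classifications:* Primary 62G07; secondary 60F15, 05B45.

*Key words and phrases:* Data-based partition, histogram, exact rate, rectangular partition, disjoint occurrence.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $[0,1)^d$ with density $f$, and assume that $M=\operatorname{ess\,sup}f<\infty$. Write $F_n$ for the empirical distribution and $\lambda$ for Lebesgue measure. A *box* is a product of $d$ intervals $[x,y)$, called its sides.

A partition $\Phi$ of the cube into boxes defines the histogram $f_n$, equal to $F_n(A)/\lambda(A)$ on each cell $A$. Let $\tilde f_n$ equal $F(A)/\lambda(A)$ on $A$. The random part of the error is
$$e_{nr}(\Phi)=\int|f_n-\tilde f_n|^r\,dx=\sum_{A\in\Phi}\frac{|F_n(A)-F(A)|^r}{\lambda(A)^{r-1}}.\tag{1}$$
For uniform $f$ this is the whole error.

Zhao, Krishnaiah and Chen [12], improving on Chen and Zhao [8], gave two conditions under which (1) tends to zero when $\Phi$ depends on the sample. For $r=1$ they ask that the number of cells be $o(n)$. For $r>1$ they ask that the shortest side $a$ satisfy $na^d\to\infty$. Neither condition says how $\Phi$ is to be chosen. It is therefore natural to ask how much harm the choice can do when both quantities are restricted.

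Let $\mathcal P(k,a)$ be the class of all partitions of the cube into at most $k$ boxes whose sides have length at least $a$. Put
$$W_{nr}=\sup\{e_{nr}(\Phi):\Phi\in\mathcal P(k,a)\}.\tag{2}$$
This is the smallest bound that is valid for all selection rules at once.

Several earlier results bear on (2). Chen, Davis and Rubin [7] found the order of the largest $L_1$ deviation over partitions into rectangles of bounded aspect ratio. Lugosi and Nobel [10] extended the consistency theory to cells of general shape. Model selection bounds charge a multiple of the logarithm of the number of candidate partitions; see Baraud and Birgé [3] and, for rectangular partitions in regression, Chatterjee and Goswami [6]. Sharp results are known for a single rectangle in Gaussian noise [9], and for minimal penalties in certain Gaussian models [4]. On the line, an isolated bump uses two change points, a fact familiar from the study of Schwarz's criterion [11]. We know of no result that gives the constant in (2) for $d\ge2$.

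Throughout, $d\ge1$ and $r\ge2$ are fixed, and $k=k_n$, $a=a_n$ satisfy
$$na^d\to\infty,\qquad ka^d\to0,\qquad \log k/\log\log n\to\infty.\tag{3}$$
Write
$$\ell=\log\frac1a,\qquad \Lambda=\log\frac1{ka^d},\qquad m=nMa^d,\qquad h(u)=(1+u)\log(1+u)-u.$$
Then $\Lambda\to\infty$ and $\Lambda\le d\ell$. For $y\ge0$, let $u(y)\ge0$ solve $m\,h(u)=y$, and put
$$B_n=a^d\big(Mu(\Lambda)\big)^r.\tag{4}$$
Roughly, $B_n$ is the contribution to (1) of the $k$-th worst cell of the ordinary histogram with mesh $a$. If $na^d/\Lambda\to\infty$, then $B_n\sim a^d\{2M\Lambda/(na^d)\}^{r/2}$.

**THEOREM 1.** *Assume (3).*

(i) *If $k\ge a^{1-d}$, then $W_{nr}/(kB_n)\to1/2$ a.s.*

(ii) *If $\log k=o(\ell)$, then $W_{nr}/(kB_n)\to1/(2d)$ a.s.*

The hypothesis of (i) holds for large $n$ whenever $k\ge n^{1-1/d}$. It thus covers the range $n/\log n\le k=o(n)$ that [12] added to the earlier theory.

A union bound over the partitions, or over sets of $k$ separate cells, gives the constant 1 in (i). The true constant is smaller because a partition with many small cells has few degrees of freedom, while one with few small cells cannot collect many large errors.

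For squared error we can treat every $k$ allowed by (3). A *tree partition* is one obtained from the cube by repeatedly cutting one cell into two boxes.

**THEOREM 2.** *Assume (3) and $na^d/\log n\to\infty$. Then, almost surely,*
$$(1-o(1))\min\{\Lambda,\ \ell\}\ \le\ \frac{nW_{n2}}{Mk}\ \le\ (1+o(1))\min\{\Lambda,\ 2\ell,\ \ell+\log k\}.\tag{5}$$
*If $d\le2$, then*
$$W_{n2}\sim\frac{Mk}{n}\,\log\min\Big\{\frac1a,\ \frac1{ka^d}\Big\}\quad\text{a.s.}\tag{6}$$
*In every dimension, (6) holds if the supremum in (2) is restricted to tree partitions.*

For a fixed partition, the mean of $e_{n2}$ is at most $Mk/n$. The logarithm in (6) is therefore the price of letting the data choose. By (5), this price never exceeds $(2+o(1))\log(1/a)$, whatever the dimension, although a box has $2d$ endpoints.

For arbitrary partitions with $d\ge3$ and $k$ between the two ranges of Theorem 1, we have not proved (6). There the two sides of (5) differ by a factor of at most 2. We also leave open the exact constant for $r>2$ between these two ranges.

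Section 2 reduces upper bounds on (1) to a counting problem, and Sections 3 and 4 prove the two theorems. Section 4 also shows that $N$ points of $R^d$ are split by partitions into $k$ boxes in at most $6^{dk}N^{k-1}$ ways. The corresponding bound in [12, (15)] has order $N^{d(k-1)}$ for fixed $k$.

## 2. AN INEQUALITY

Fix $\varepsilon\in(0,1/4)$. The letters $c,C$ denote positive constants that may depend on $d,r,f,\varepsilon$. Choose a power of two $\delta\le1/4$ with $(1+4\delta)^d\le1+\varepsilon$.

A side has *level* $j\ge 0$ if its length lies in $(2^{-j-1},2^{-j}]$. Given a box $A$ with sides at least $a$, round each side of level $j$ outward to multiples of $\delta2^{-j}$. The resulting box $O$, labelled with the levels $(j_1,\dots,j_d)$, is the *outline* of $A$. We have
$$A\subset O,\qquad \lambda(O)\le(1+\varepsilon)\lambda(A),$$
and $A$ contains the centre of $O$. In particular, disjoint boxes have different outlines.

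With $|j|=j_1+\dots+j_d$, there are at most $C2^{|j|}$ outlines with given levels, each of volume at most $C2^{-|j|}$. Since $2^{j_i}\le1/a$, the total number of outlines is at most
$$Ca^{-d}=Cke^{\Lambda}.\tag{7}$$
The *outline set* of a partition is the set of outlines of its cells.

**THEOREM A.** *Assume (3). Let $\mathcal C_n\subset\mathcal P(k,a)$ be a nonrandom class whose members have at most $e^{H_n}$ different outline sets. Then almost surely, for all large $n$,*
$$\sup_{\Phi\in\mathcal C_n}e_{nr}(\Phi)\le(1+\varepsilon)^{2r}\Big(\frac{H_n}{\Lambda}+\varepsilon k\Big)B_n.$$

We work with a Poisson process $\Pi$ of intensity $nf$ and write $Z(A)=\Pi(A)-nF(A)$. Given that $\Pi$ has $n$ points, these are distributed as the sample, and this event has probability at least $cn^{-1/2}$. By the Borel–Cantelli lemma, a statement that fails for $\Pi$ with probability $O(n^{-3})$ therefore holds for the sample almost surely for all large $n$.

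The function $h$ is convex with $h(0)=0$, and $h(u)/u^2$ decreases from the value $1/2$. Hence
$$t\,h(u)\le h(tu)\le t^2h(u)\qquad(t\ge1).\tag{8}$$
It follows that $u(y)/y$ is nonincreasing, $u(y)^r/y$ is nondecreasing, and $\mu h(x/\mu)$ is nonincreasing in $\mu$.

For a box $A$ with outline $O$, put
$$m_O=nM\lambda(O),\qquad I(A)=m_O\,h\big(|Z(A)|/m_O\big).$$

We shall use the van den Berg–Kesten–Reimer inequality in the following form.

**LEMMA 1** ([2, Theorem 6]). *Let $E_1,\dots,E_q$ be events determined by finitely many independent integer-valued variables. The probability that there are disjoint sets of these variables whose values force $E_1,\dots,E_q$, respectively, is at most $\prod_iP(E_i)$.*

**LEMMA 2.** *Let $O_1,\dots,O_q$ be outlines and $y_1,\dots,y_q\ge0$. The probability that there are disjoint boxes $A_i$ with outlines $O_i$ and $I(A_i)>y_i$ for all $i$ is at most $C^qe^{-\sum y_i}$.*

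*Proof.* Fix an outline $O$ with centre $z$. Consider the boxes $A=\prod[z_i-s_i,z_i+t_i)\subset O$ with rational $s_i,t_i\ge0$. In each of the $2d$ parameters, $Z(A)$ is a martingale with respect to the points in a growing half-space. This filtration does not depend on the other parameters.

As in Cairoli [5], apply Doob's $L_2$ inequality to $e^{\theta Z(A)/2}$ in one parameter after another. For real $\theta$ this gives
$$E\sup_Ae^{\theta Z(A)}\le4^{2d}Ee^{\theta Z(O)}\le4^{2d}\exp\{m_O(e^{|\theta|}-1-|\theta|)\}.$$
Optimizing over $\theta$ of either sign, we obtain
$$P\Big\{\sup_A m_O\,h\big(|Z(A)|/m_O\big)>y\Big\}\le2\cdot4^{2d}e^{-y}.\tag{9}$$

Now suppose that the boxes $A_i$ of the lemma exist. Move their irrational endpoints slightly to the left, to rational values, preserving order and equalities among all endpoints. The boxes remain disjoint and contain the same points of $\Pi$. Each $A_i$ still lies in $O_i$ and contains its centre. The strict inequalities, computed with $m_{O_i}$, are preserved.

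For a finite family of rational boxes, the counts in the atoms of the grid they generate are independent, and disjoint boxes use disjoint atoms. Lemma 1 and (9) give the required bound for this family. Let the family increase to all rational boxes. ∎

*Proof of Theorem A.* We first show that, with probability $1-O(n^{-3})$,
$$\sum_{A\in\Phi}I(A)\le(1+\varepsilon)H_n+Ck\qquad\text{for all }\Phi\in\mathcal C_n.\tag{10}$$
Put $y_A=\max\{\lceil I(A)\rceil-1,0\}$, so that $\sum I(A)\le k+\sum y_A$. Fix an outline set. Apply Lemma 2 to the cells with $y_A\ge1$ and sum over the possible integer vectors $(y_A)$. The probability that some partition with this outline set has $\sum y_A\ge t$ is then at most
$$e^{-t/(1+\varepsilon)}\Big(C\sum_{y\ge0}e^{-\varepsilon y/(1+\varepsilon)}\Big)^k\le e^{Ck-t/(1+\varepsilon)}.$$
Take $t=(1+\varepsilon)(H_n+Ck+3\log n)$ and sum over the outline sets. Since $\log n=o(k)$, this proves (10).

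Next let $y_0=\lceil(1+\varepsilon)\Lambda\rceil$. We show that, with probability $1-O(n^{-3})$,
$$\sum_{A\in\Phi:\ I(A)>y_0}I(A)^r=o(k)\qquad\text{uniformly in }\Phi\in\mathcal P(k,a).\tag{11}$$
By (7) and Lemma 2, the probability of finding $q$ disjoint boxes with $I(A)>y$ is at most $\nu_y^q/q!$, where $\nu_y=Cke^{\Lambda-y}$. This is at most $e^{-q}$ if $q\ge e^2\nu_y$. For $y_1=\lceil4\log n\rceil$ we have $\nu_{y_1}=O(n^{-3})$, because $a^{-d}\le n$ for large $n$.

Hence, with the stated probability, no box has $I(A)>y_1$, and for each integer $y\le y_1$ every partition has at most $e^2\nu_y+4\log n$ cells with $I(A)>y$. The sum in (11) is then at most
$$\sum_{y=y_0}^{y_1}(y+1)^r(e^2\nu_y+4\log n)\le Ck\Lambda^re^{-\varepsilon\Lambda}+C(\log n)^{r+2}=o(k).$$

It remains to express the error through $I$. Let $\lambda(A)=sa^d$ and $t=m_O/m$, so that $1\le s\le t\le(1+\varepsilon)s$. With $v=|Z(A)|/m_O$, inequality (8) gives $m\,h(\sqrt t\,v)\le I(A)$. Thus $|Z(A)|\le m\sqrt t\,u(I(A))$. Since $r\ge2$,
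$$\frac{|Z(A)|^r}{n^r\lambda(A)^{r-1}}\le(1+\varepsilon)^{r/2}a^dM^r\,u(I(A))^r.\tag{12}$$
The monotonicity properties stated after (8), together with (10) and (11), give
$$\sum_{A\in\Phi}u(I(A))^r\le u(y_0)^r\Big\{\sum_{A\in\Phi}\frac{I(A)}{y_0}+\sum_{I(A)>y_0}\Big(\frac{I(A)}{y_0}\Big)^r\Big\}\le\Big(\frac{y_0}{\Lambda}\Big)^ru(\Lambda)^r\Big\{\frac{H_n}\Lambda+o(k)\Big\}.$$
As $y_0/\Lambda\to1+\varepsilon$, the theorem follows from this and (12). ∎

## 3. PROOF OF THEOREM 1

We begin with the lower bounds.

**LEMMA 3.** *Assume (3), fix $j\in\{1,\dots,d\}$, and put $\rho=\min\{j\ell,\Lambda\}$. Almost surely there are tree partitions $\Phi_n\in\mathcal P(k,a)$ such that*
$$e_{nr}(\Phi_n)\ge(1-o(1))\,\frac{k}{2j}\,a^d\big(Mu(\rho)\big)^r.$$

*Proof.* Put $N=\lfloor1/a\rfloor$ and divide the unit cube into $N^d$ equal cubes. Call such a cube $\Delta$ *good* if $F(\Delta)\ge(1-\varepsilon)M\lambda(\Delta)$. The averages of $f$ over these cubes converge to $f$ in $L_1$, so at least $cN^d$ cubes are good.

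A *flat* is the union of the $N^j$ cubes whose last $d-j$ indices are given. Select the
$$q=\min\{N^{d-j},\lceil k/\rho\rceil\}=o(k)$$
flats that contain the most good cubes. Together they contain at least $cN^jq\ge cke^\rho/\rho$ good cubes.

Put $x=(1-3\varepsilon)m\,u(\rho)$. The count in a good cube has mean $\mu\in[(1-\varepsilon)m,2m]$, so $\mu h(x/\mu)\le(1-3\varepsilon)\rho$. Also $x\ge c\sqrt{m\rho}$. For large $n$, the interval $[\mu+x,\mu+(1+\varepsilon)x]$ therefore contains at least $\sqrt{\mu+2x}$ integers. By Stirling's formula, each such integer $i$ is taken with probability at least
$$c\,i^{-1/2}\exp\{-\mu h((i-\mu)/\mu)\}.$$
Summing and using (8), we get
$$P\{Z(\Delta)\ge x\}\ge c\exp\{-(1+\varepsilon)^2(1-3\varepsilon)\rho\}\ge ce^{-(1-\varepsilon)\rho}.$$

These events are independent. The expected number of them in the selected flats is at least $cke^{\varepsilon\rho}/\rho\ge2k$ for large $n$. By Chernoff's bound, at least $k$ of them occur, except with probability at most $e^{-k/4}=O(n^{-3})$.

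Cut out the selected flats one after another, using at most $2d$ cuts for each. Inside them, cut out $\lfloor(k-1-2dq)/(2j)\rfloor$ cubes with $Z(\Delta)\ge x$, using at most $2j$ cuts for each. The result is a tree partition in $\mathcal P(k,a)$. Each of these cubes contributes to (1) at least
$$x^rn^{-r}N^{d(r-1)}\sim(1-3\varepsilon)^ra^d\big(Mu(\rho)\big)^r.$$
Let $\varepsilon\downarrow0$ along a sequence. ∎

For the upper bounds we count outline sets. Let $g$ be the largest power of two not exceeding $\delta a/2$. Round every endpoint of $\Phi\in\mathcal P(k,a)$ up to a multiple of $g$. This produces a partition of a lattice of side $1/g\le C/a$ into discrete boxes, which we call the *rounded partition*. A side of length $s$ becomes one of at most $Cs/a$ lattice points. Each rounded box is compatible with at most $C$ outlines, so each rounded partition is compatible with at most $C^k$ outline sets.

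**LEMMA 4.** *The members of $\mathcal P(k,a)$ have at most $\exp(k\Lambda/2+Ck\log\Lambda)$ outline sets.*

*Proof.* Put $S(\Phi)=\sum_{A\in\Phi}\log(\lambda(A)/a^d)$ and $\eta=1/\Lambda$.

Consider first the partitions with $S(\Phi)\le k\Lambda/2$. List the boxes of the rounded partition in the lexicographic order of their least corners. Each corner is the first lattice point not covered by the preceding boxes. The list of side lengths therefore determines the rounded partition.

Pad this list with ones to length $dk$. The product of its entries is at most $e^{T}$, where $T=k\Lambda/2+Ck$. The number of such lists is at most
$$e^{(1+\eta)T}\Big(\sum_{s\ge1}s^{-1-\eta}\Big)^{dk}\le e^{(1+\eta)T}(1+\Lambda)^{dk},$$
which is of the required size.

For the partitions with $S(\Phi)>k\Lambda/2$, give each outline the weight $w(O)=(\lambda(O)/a^d)^{1-\eta}$. The total weight of all outlines is at most
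$$Ca^{-d}\Big(\sum_{j:\ 2^j\le1/a}(2^ja)^\eta\Big)^d\le C\Lambda^dke^\Lambda=:V.$$
The sum of $\prod w(O)$ over all sets of at most $k$ outlines is then at most $\sum_{i\le k}V^i/i!\le(eV/k)^k$. Each outline set under consideration has
$$\prod w(O)\ge e^{(1-\eta)k\Lambda/2}.$$
Dividing gives the required bound again. ∎

By a *scheme* we mean a list of at most $k$ formal boxes whose endpoints are taken from the symbols $0,1,x_1,\dots,x_{k-1}$. A partition *follows* the scheme if it results from substituting numbers in $(0,1)$ for the $x_i$.

**LEMMA 5.** *Fix a scheme, an integer $t_0\ge0$, and the values of all $\lfloor2^{t_0}x_i\rfloor$. The members of $\mathcal P(k,a)$ that follow the scheme with these values have at most*
$$\exp\Big\{\frac k2(\ell-t_0\log2)_++Ck\log\ell\Big\}$$
*outline sets.*

*Proof.* Let $[x,y)$ be a side of level $j$. For $0\le t\le j$, the difference $\lfloor2^ty\rfloor-\lfloor2^tx\rfloor$ is 0 or 1 and is nondecreasing in $t$. Record $j$ and the first $t\le j$, if any, at which the difference is 1. There are at most $(C\ell)^{2dk}$ possible records for all sides together.

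Let $G_t$ be the graph on the symbols whose edges are the sides of level at least $t$. It has no loops, and it loses edges as $t$ increases. We determine $\lfloor2^tx\rfloor$ for every nonisolated vertex $x$ of $G_t$, by induction on $t$ for $t_0<t\le\log_2(1/a)$.

Within a component, these numbers are determined by any one of them and the recorded differences. A component containing 0 or 1 thus needs no further information. In any other component with an edge, it suffices to give the $t$-th binary digit of its first variable. There are at most $k/2$ such components, since each contains at least two variables. The digits therefore have at most $\exp\{(k/2)(\ell-t_0\log2)_+\}$ possible values in all.

The endpoints of each side of level $j$ are now known to within $2^{-j}$. This leaves at most $C$ outlines for each cell. ∎

**LEMMA 6.** *In a partition of the cube into at most $k$ boxes, there are at most $k-1$ pairs $(i,v)$ such that $0<v<1$ and $v$ is an endpoint of the $i$-th side of a cell.*

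*Proof.* Fix such a pair and project along the $i$-th axis. The cells whose $i$-th side starts at $v$, and those whose $i$-th side ends at $v$, project onto the same set. The lexicographically first point of this set is the projection of the least corners of two cells, a cell $A$ starting at $v$ and a cell $A'$ ending at $v$.

Assign $A$ to $(i,v)$. Its corner is the first least corner whose $i$-th coordinate is $v$. The corner of $A'$ comes earlier and agrees with that of $A$ in all other coordinates. Hence $A$ is not assigned to any other pair. The cell at the origin is never assigned. ∎

We can now prove Theorem 1. In case (i) we have $\Lambda\le\ell$, and Lemma 3 with $j=1$ gives the lower bound. Lemma 4 and Theorem A give
$$\limsup_{n\to\infty} W_{nr}/(kB_n)\le(1+\varepsilon)^{2r}(1/2+\varepsilon)\quad\text{a.s.}$$
Let $\varepsilon\downarrow0$.

In case (ii) we have $\Lambda\sim d\ell$, and Lemma 3 with $j=d$ gives the lower bound. By Lemma 6, every member of $\mathcal P(k,a)$ follows a scheme, and there are at most $k(k+1)^{2dk}$ schemes. Lemma 5 with $t_0=0$ allows us to take
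$$H_n=k\ell/2+Ck(\log\ell+\log k)\sim k\Lambda/(2d)$$
in Theorem A. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 4. PROOF OF THEOREM 2

We need a count of partitions in which the exponent of the lattice size does not depend on $d$.

**THEOREM B.** *If $N_1,\dots,N_d\le N$, the lattice $\prod_i\{1,\dots,N_i\}$ has at most $6^{dk}N^{k-1}$ partitions into at most $k$ discrete boxes.*

Parallel cuts show that the exponent $k-1$ cannot be lowered. Applying the theorem to the lattice formed by the coordinates of $N$ given points yields the statement at the end of Section 1.

*Proof.* Visit the lattice points in lexicographic order, and number the boxes as they are first met. Write $c(R)$ for the least corner of $R$ and $e_i$ for the $i$-th unit vector. Suppose that the boxes of all points before $x$ are known. We describe what must be recorded to find the box of $x$.

If $c(R)\le x$ and the two points differ in at least two coordinates, then $x\in R$ exactly when
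$$c(R)+(x_i-c_i(R))e_i\in R\quad\text{for every }i.$$
All these points precede $x$. So if $x$ belongs to such a box, nothing need be recorded.

Otherwise, let $J$ be the set of directions $i$ such that $x-e_i$ lies in a box $R_i$ with $x-c(R_i)$ a multiple of $e_i$. The boxes $R_i$, $i\in J$, are distinct. Either $x$ lies in one of them, or $x$ is the least corner of a new box. There are three cases.

(a) $J$ is empty. Then $x$ starts a new box, and nothing is recorded.

(b) $J=\{i\}$. If $x$ starts a new box, mark the pair $(R_i,i)$ and record the length of the $i$-th side of $R_i$. Then $x$ starts a new box exactly when $(R_i,i)$ is marked and its recorded length equals $x_i-c_i(R_i)$. Each mark is created at the corner of a different box other than the first, so there are at most $k-1$ marks.

(c) $|J|\ge2$. There are $|J|+1\le3^{|J|-1}$ possibilities, and we record the true one with $|J|-1$ ternary digits. For at least $|J|-1$ directions $i\in J$, the edge of $R_i$ issuing from $c(R_i)$ in direction $i$ ends at $x-e_i$. Each of the at most $dk$ such edges ends only once. Hence at most $dk$ ternary digits are used in all.

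The partition can thus be reconstructed from the set of marked pairs, the list of recorded lengths and the ternary string. After padding, these have at most $2^{dk}$, $N^{k-1}$ and $3^{dk}$ possible values. ∎

We turn to Theorem 2 and put $\rho=\min\{\ell,\Lambda\}$. Since $\Lambda\le\log n=o(m)$, we have
$$u(\rho)^2\sim2\rho/m,\qquad B_n\sim2M\Lambda/n.$$
Lemma 3 with $j=1$ gives the lower bound in (5), and it does so with tree partitions.

Since $\Lambda\le d\rho$, Theorem A shows that a class with at most $e^{H_n}$ outline sets satisfies
$$\sup_\Phi e_{n2}(\Phi)\le(1+C\varepsilon)\,\frac{2M}{n}\,(H_n+\varepsilon dk\rho)\tag{13}$$
almost surely for all large $n$. Here $C$ does not depend on $\varepsilon$. For the class $\mathcal P(k,a)$ there are three admissible choices of $H_n$.

First, Lemma 4 gives
$$H_n=k\Lambda/2+Ck\log\Lambda.\tag{14}$$
Second, Theorem B applied to the rounded partitions gives
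$$H_n=k\ell+Ck.\tag{15}$$

The third choice is needed only when $k\le1/a$, since otherwise $\ell+\log k>2\ell$. Take as variables the distinct interior endpoints in each direction, listed in increasing order. By Lemma 6 there are at most $k-1$ of them in all. They form a lattice with at most $k$ steps in each direction, and the scheme is determined by a partition of this lattice. By Theorem B, at most $k^d6^{dk}k^{k-1}$ schemes arise.

Put $t_0=\lceil\log_2k\rceil$. In each direction, the numbers $\lfloor2^{t_0}x_i\rfloor$ form a nondecreasing sequence of at most $k$ integers in $[0,2k)$. They therefore have at most $2^{3dk}$ possible values in all. Lemma 5 now gives
$$H_n=k\log k+\frac k2(\ell-\log k)+Ck\log\ell=\frac k2(\ell+\log k)+Ck\log\ell.\tag{16}$$
Inserting the smallest of (14)–(16) into (13) and letting $\varepsilon\downarrow0$ proves (5).

To prove (6), it is enough to show that the partitions concerned follow at most $C^k$ schemes. Lemma 5 with $t_0=0$ then permits $H_n=k\ell/2+Ck\log\ell$. Together with (13) and (14), this matches the lower bound.

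For a tree partition, take one variable for each cut. The scheme is determined by an ordered binary tree with at most $k$ leaves and a direction at each internal node. This gives at most $k(4d)^k$ schemes. When $d=1$, every partition is a tree partition.

Finally let $d=2$. A partition into $k'$ rectangles with no point at which four cells meet is called a mosaic floorplan. It has $k'-1$ maximal interior segments. Identify two mosaic floorplans if their rectangles and segments can be labelled so that corresponding sides lie on corresponding segments. The number of classes is the $k'$-th Baxter number, which is at most $8^{k'}$; see [1]. Taking one variable for each segment, each class gives one scheme.

If four cells do meet at some points, break the horizontal segments at these points and shift the pieces vertically by small distinct amounts. The result is a mosaic floorplan, and the original partition follows its scheme. Thus $k8^k$ schemes suffice, and Theorem 2 is proved. ∎
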